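\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Augmented Newton Methods: Sharp Linear Rates\\ and Optimal Dependence on the Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

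\begin{document}
\maketitle

\begin{abstract}
We study Newton methods with a fixed penalty parameter on functions that are $L$--smooth and $\mu$--convex relative to their Hessian. Morshed proved that the \textit{Penalty Newton} and \textit{Augmented Newton} methods need $O(\frac{L}{\mu\xi}\log\frac1\epsilon)$ iterations, where $\xi\in(0,1)$ measures the strength of the penalty. Under the same assumptions, we replace the product $L/(\mu\xi)$ by the sums $L/\mu+L/\xi$ and $L/\mu+1/\xi$, respectively, and we show that both are sharp. Shrinking the multiplier at each step gives $L/\mu+\sqrt{L/\xi}$, still with one linear system per iteration. We also prove lower bounds for all deterministic methods built from function values, gradients and penalized Newton solves. The last rate is optimal when $\xi\le\mu^2/L$. When $L\ge1/\mu\ge4$, we determine the optimal complexity for every $\xi$ up to logarithms of $L/\mu$. It has four regimes, including a plateau on which a stronger penalty does not help.
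\end{abstract}

\noindent\textbf{Key words.} Newton Method, Augmented Newton Method, Penalty Method, Heavy Ball Momentum, Relative Smoothness, Oracle Complexity.

\smallskip
\noindent\textbf{AMS subject classifications.} 49M15, 65K05, 68Q25, 90C25, 90C60.

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}f(x),
\end{equation}
with $f$ convex and twice differentiable. A common way to make a Newton system easier to solve is to add a positive definite matrix to the Hessian. We ask how much this costs in the global linear rate, and how much of the cost momentum can recover.

\paragraph{Historical developments}
Regularized Newton systems go back to Levenberg \cite{Lev} and Marquardt \cite{Mar}. Hestenes \cite{Hes} and Powell \cite{Pow} showed that a multiplier lets a penalty method work with a bounded penalty. Momentum was introduced by Polyak \cite{Pol}, and Nesterov's accelerated method \cite{Nes} attains the first order lower bounds of Nemirovski and Yudin \cite{NY}. Alvarez, Attouch, Bolte and Redont \cite{AABR} combined momentum with damping by the Hessian in continuous time. See \cite{ACFR,CAFO} for later work on that system.

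\paragraph{Modern developments}
Karimireddy, Stich and Jaggi \cite{KSJ} proved a global linear rate for the damped Newton method under Hessian stability. They remarked that the exact method can be accelerated, and left this open for its approximate versions. Gower \textit{et al.} \cite{RSN} stated the rate as $1-\mu/L$ in terms of relative smoothness and relative convexity. Carmon \textit{et al.} \cite{ball} used stability to run an accelerated method in the metric of one fixed Hessian. Morshed \cite{Mor} extended the analysis of \cite{KSJ,RSN} to penalized systems. His bounds are, to our knowledge, the best published ones in that setting.

Another line of work adapts the regularization along the iterations and assumes a Lipschitz Hessian or quasi-self-concordance \cite{Mis,Doi,Doi26}. Lower bounds for Lipschitz Hessians are known for exact \cite{ASS} and inexact \cite{Chen} second order oracles. These results require quantitative continuity of the Hessian, which is not assumed here.

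\subsection{Penalty and Augmented Newton Methods}
Fix $G\succ0$ and a penalty $\rho>0$. Write $\bH(x)=\nabla^2f(x)$ and $\bK(x)=(\frac1\rho G+\bH(x))^{-1}$. The two methods of \cite{Mor} are
\begin{align*}
\text{PNM:}\quad x_{k+1}&=x_k-\tfrac1L\bK(x_k)\nabla f(x_k),\\
\text{ANM:}\quad x_{k+1}&=x_k-\bK(x_k)\big[\tfrac1L\nabla f(x_k)-\tfrac1\rho G(x_k-x_{k-1})\big].
\end{align*}
The main theorem of \cite{Mor} gives the rate $1-\xi\mu/L$ for ANM, and a companion theorem gives a rate of the same order for PNM. The constant $\xi$, defined in \eqref{eq:const}, tends to $0$ as $\rho\to0$ and to $1$ as $\rho\to\infty$.

\subsection{Contributions}
In the following list we omit absolute constants and the factor $\log(1/\epsilon)$.
\begin{itemize}
\item \textbf{Sharp rates.} The iteration bound $L/(\mu\xi)$ of \cite{Mor} improves to $L/\mu+L/\xi$ for PNM and to $L/\mu+1/\xi$ for ANM (Theorem \ref{thm:rate}). Both orders are attained (Theorem \ref{thm:sharp}). In particular, the multiplier can gain a factor $L$ over the plain penalty.
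\item \textbf{Acceleration.} Multiplying the momentum term of ANM by $1-\sqrt{\xi/L}$ gives the bound $L/\mu+\sqrt{L/\xi}$. No restart, line search or extra assumption is needed.
\item \textbf{Optimal complexity.} Suppose the assumptions hold on all of $\R^n$ and $L\ge1/\mu\ge4$. Up to logarithms of $L/\mu$, the best deterministic method that uses function values, gradients and products with $\bK(x)$ has complexity
\begin{equation}\label{eq:regimes}
\begin{cases}
\sqrt L/\mu, & \mu\le\xi<1,\\
\sqrt{L/(\mu\xi)}, & \mu/L\le\xi\le\mu,\\
L/\mu, & \mu^2/L\le\xi\le\mu/L,\\
\sqrt{L/\xi}, & \xi\le\mu^2/L
\end{cases}
\end{equation}
(Theorems \ref{thm:upper} and \ref{thm:lower}). The last line holds with no logarithmic loss for all $L\ge4$ and $\mu\le1/4$.
\end{itemize}
The constants obtained in \cite{KSJ,RSN} from Hessian stability and for generalized linear models satisfy $L=1/\mu$, so \eqref{eq:regimes} covers that relation. Its first line is essentially the unpenalized problem. Our subject is the dependence on $\xi$ in the other three.

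\section{Notations, Assumptions and Preliminary Results}

\subsection{Notations \& Definitions}
We write $\|v\|_B^2=v^\top Bv$ for $B\succeq0$, $f^*=\min f$, and
\[
D_f(x;v)=f(x+v)-f(x)-\ip{\nabla f(x)}{v}.
\]
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The span of the first $k$ coordinate vectors is $E_k$, with $E_0=\{0\}$. The path Laplacian $\Delta_N$ is defined by $\|v\|_{\Delta_N}^2=\sum_{i=2}^N(v_i-v_{i-1})^2$. It satisfies $0\preceq\Delta_N\preceq4I$ and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sob}
v_i^2\le2v_l^2+2|i-l|\,\|v\|_{\Delta_N}^2\qquad(1\le i,l\le N).
\end{equation}
Given initial points $x_0,x_1$, let
\[
\bar f=f(x_1)+\frac L{2\rho}\|x_1-x_0\|_G^2,\qquad\cQ=\{x:f(x)\le\bar f\}.
\]
Thus $\cQ$ is the projection to the variable $x$ of the level set used in \cite{Mor}.

\subsection{Assumptions}
The function $f$ is convex, twice differentiable, nonconstant and has a minimizer. We exclude the trivial case $\bar f=f^*$.

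\begin{assumption}\label{a:1}
There are constants $0<\mu\le1\le L$ such that, whenever $x,x+v\in\cQ$,
\begin{equation}\label{eq:rel}
\mu\|v\|_{\bH(x)}^2\le2D_f(x;v)\le L\|v\|_{\bH(x)}^2.
\end{equation}
\end{assumption}

\begin{assumption}\label{a:2}
There is $\lambda>0$ such that, for every $x\in\cQ$, all nonzero eigenvalues of $G^{-1/2}\bH(x)G^{-1/2}$ are at least $\lambda$.
\end{assumption}

Letting $v\to0$ in \eqref{eq:rel} shows that $\mu\le1\le L$ is no restriction. We set
\begin{equation}\label{eq:const}
\xi=\frac{\rho\lambda}{1+\rho\lambda},\qquad\kappa=\frac L\mu,\qquad\cM=\frac L\mu+\frac L\xi,\qquad r_0=\min\Big\{L,\frac1\mu\Big\}.
\end{equation}
For the best $\lambda$, this $\xi$ is the constant of \cite{Mor}. Assumption \ref{a:2} only says that it is positive.

Let $\cF$ be the class of functions satisfying both assumptions with $\cQ$ replaced by $\R^n$. An \emph{oracle call} submits a pair $(x,v)$ and receives
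\[
f(x),\qquad\nabla f(x),\qquad\bK(x)v.
\]
The matrix $\bH(x)$ itself is not returned, and $\rho$ is fixed. A method knows $G,\rho,L,\mu,\lambda$ and may compute freely between calls. Let $\cC(\epsilon)$ be the least $T$ such that, in every dimension, some deterministic method with $T$ calls returns $\hat x$ satisfying
\[
f(\hat x)-f^*\le\epsilon\,(f(0)-f^*)\qquad\text{for all }f\in\cF.
\]
Changing variables and scaling $f$ shows that $\cC(\epsilon)$ depends only on $L,\mu,\xi,\epsilon$. In all lower bounds we use the following normalization and range of parameters:
\begin{equation}\label{eq:norm}
G=I,\qquad\lambda=\frac12,\qquad\frac1\rho=\frac12\Big(\frac1\xi-1\Big),\qquad L\ge4,\qquad\mu\le\frac14.
\end{equation}

\subsection{Preliminary Results}
The first lemma keeps the iterates in $\cQ$ and handles singular Hessians. Let $\cZ$ be the subspace of directions along which $f$ is invariant.

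\begin{lemma}\label{lem:level}
Let Assumption \ref{a:1} hold and let $x\in\cQ$.
\begin{enumerate}
\item[(i)] If $f(x)+\ip{\nabla f(x)}{d}+\frac L2\|d\|_{\bH(x)}^2<\bar f$, then $x+d\in\cQ$.
\item[(ii)] $\mathbf{Null}(\bH(x))=\cZ$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By convexity, $u(t)=f(x)+t\ip{\nabla f(x)}{d}+\frac L2t^2\|d\|_{\bH(x)}^2<\bar f$ for $t\in(0,1]$. Either $f(x)<\bar f$ or $\ip{\nabla f(x)}{d}<0$, so $f(x+td)<\bar f$ for small $t>0$. If $f(x+td)=\bar f$ for some $t\in(0,1]$, then \eqref{eq:rel} gives $\bar f\le u(t)$, a contradiction. The claim follows by continuity.

(ii) Clearly $\cZ\subset\mathbf{Null}(\bH(x))$. Let $\bH(x)v=0$, with the sign of $v$ chosen so that $\ip{\nabla f(x)}{v}\le0$. A small nonnegative multiple $d$ of $-\nabla f(x)$ satisfies the hypothesis of (i). Then so does $d+tv$ for all $t\ge0$, and \eqref{eq:rel} gives $f(x+d+tv)\le\bar f+t\ip{\nabla f(x)}{v}$. Since $f$ is bounded below, $\ip{\nabla f(x)}{v}=0$. Hence the whole line $x+d+\R v$ lies in $\cQ$. A finite convex function that is bounded above on a line is constant on every parallel line, so $v\in\cZ$.
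\end{proof}

\begin{lemma}[Nesterov \cite{Nes}]\label{lem:agd}
Let $P\succ0$, and let $h$ be convex with $\nabla^2h\preceq\ell P$ and a minimizer $x^*$. After $j$ steps from $z$, each using one vector $P^{-1}\nabla h(x)$, the accelerated gradient method returns $z'$ with $h(z')-h(x^*)\le4\ell\|z-x^*\|_P^2/j^2$.
\end{lemma}

The next lemma prescribes the Hessian at finitely many points. The transition is made slowly on a logarithmic scale, so that \eqref{eq:rel} holds at all other points as well.

\begin{lemma}\label{lem:surgery}
Assume \eqref{eq:norm}. Let $\phi:\R^n\to\R$ be differentiable, and suppose that for some $A\succeq I$,
\begin{equation}\label{eq:sandwich}
\|v\|_A^2\le2D_\phi(x;v)\le\frac{r_0}2\|v\|_A^2\qquad\text{for all }x,v.
\end{equation}
Let finitely many distinct points $y_i$ and matrices $B_i\succeq I$ satisfy
\begin{equation}\label{eq:cert}
2\mu\|v\|_{B_i}^2\le2D_\phi(y_i;v)\le\frac L2\|v\|_{B_i}^2\qquad\text{for all }v.
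\end{equation}
Then some $C^\infty$ function $f\in\cF$ has $f(y_i)=\phi(y_i)$, $\nabla f(y_i)=\nabla\phi(y_i)$ and $\nabla^2f(y_i)=B_i$ for all $i$.
\end{lemma}

\begin{proof}
By \eqref{eq:sandwich}, $\nabla\phi$ is Lipschitz and $A\preceq\nabla^2\phi\preceq\frac{r_0}2A$ almost everywhere. Hence \eqref{eq:cert} also holds for the pair $(z,\nabla^2\phi(z))$ at almost every $z$.

Fix a smooth nonincreasing function $\chi_0$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $\delta>0$ put
\[
\chi_i(x)=\chi_0\Big(\delta\log\frac{\|x-y_i\|}\delta\Big),\qquad w_i(x)=\tfrac12\|x-y_i\|_{B_i}^2-D_\phi(y_i;x-y_i),
\]
with $\chi_i(y_i)=1$, and let $f_1=\phi+\sum_i\chi_iw_i$. The $\chi_i$ have disjoint supports. Near $y_i$, the function $f_1$ is the quadratic with the required value and derivatives. In this proof, constants in $O(\cdot)$ may depend on $\phi$ and the $B_i$, but not on $\delta,z,v$.

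Fix $i$, drop this index, and translate so that $y=0$. The function $w$ has a Lipschitz gradient, and $w(0)=0$, $\nabla w(0)=0$. Also $\nabla^j\chi(x)=O(\delta/\|x\|^j)$ for $j=1,2$. Therefore $\nabla^2(\chi w)=\chi\nabla^2w+O(\delta)$ almost everywhere. We claim that for all $z,v$ there is $\vartheta\in[0,\chi(z)]$ with
\begin{equation}\label{eq:claim}
D_{\chi w}(z;v)-\chi(z)D_w(z;v)=-\vartheta\,w(v)+O(\sqrt\delta)\|v\|^2.
\end{equation}
With $x=z+v$, the left side equals $(\chi(x)-\chi(z))w(x)-w(z)\ip{\nabla\chi(z)}{v}$. The last term is $O(\delta\|z\|\|v\|)$. There are three cases.
\begin{itemize}
\item If $\|z\|\le\sqrt\delta\|v\|$, then $\|x\|\ge\|z\|$ and $w(x)=w(v)+O(\sqrt\delta)\|v\|^2$. Take $\vartheta=\chi(z)-\chi(x)$.
\item If $\|z\|/2<\|v\|<\|z\|/\sqrt\delta$, the first term is $O(\delta\|x\|^2|\log(\|x\|/\|z\|)|)$. This is $O(\delta\|z\|^2)$ when $\|x\|\le\|z\|$, and $O(\delta\log(1+\delta^{-1/2})\|v\|^2)$ otherwise. Take $\vartheta=0$.
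\item If $\|v\|\le\|z\|/2$, write the left side as $(\chi(x)-\chi(z))(w(x)-w(z))+w(z)D_\chi(z;v)$. Both terms are $O(\delta\|v\|^2)$. Take $\vartheta=0$.
\end{itemize}
This proves \eqref{eq:claim}. At a given $z$, at most one $\chi_i(z)$ is nonzero. Use that index, or any index if there is none, and write $\chi=\chi_i(z)$. For almost every $z$ and all $v$,
\begin{align*}
\nabla^2f_1(z)&=\widetilde H+O(\delta),\qquad\text{where }\widetilde H=(1-\chi)\nabla^2\phi(z)+\chi B_i\succeq I,\\
2D_{f_1}(z;v)&=(1-\chi)\,2D_\phi(z;v)+(\chi-\vartheta)\|v\|_{B_i}^2+\vartheta\,2D_\phi(y_i;v)+O(\sqrt\delta)\|v\|^2.
\end{align*}
Without its error term, the last expression lies between $2\mu\|v\|_{\widetilde H}^2$ and $\frac L2\|v\|_{\widetilde H}^2$. So for small $\delta$, at almost every base point, $\nabla^2f_1\succeq\frac34I$ and \eqref{eq:rel} holds for $f_1$ with constants $\frac32\mu$ and $\frac23L$.

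These inequalities are preserved by translation and averaging. They therefore hold everywhere after convolution with a smooth even probability density supported in a ball of radius $\eta$. For small $\eta$, the convolution changes $f_1$ near $y_i$ only by a constant of size $O(\eta^2)$. Remove these constants using fixed, disjointly supported bump functions equal to $1$ near the $y_i$. This changes the Hessian by $O(\eta^2)$ uniformly, so the result belongs to $\cF$ for small $\eta$.
\end{proof}

\section{Lagrangian Penalty Approaches}

\subsection{Relaxed Augmented Newton Method (RANM)}
In \cite{Mor}, ANM is the method of multipliers applied to the Newton system, and its multiplier at step $k$ equals $x_{k-1}-x_k$. We shrink this multiplier by a factor $1-\gamma$, with $\gamma\in[0,1]$, before it is used.

\begin{algorithm}[ht]
\caption{$\textbf{RANM}(G,\rho,\gamma)$}
\begin{algorithmic}
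\STATE Choose $x_0,x_1$ with $G(x_1-x_0)\in\mathbf{Range}(\bH(x_1))$, for instance $x_1=x_0$.
\FOR{$k=1,2,\dots$}
\STATE $x_{k+1}=x_k-\bK(x_k)\big[\frac1L\nabla f(x_k)-\frac{1-\gamma}\rho G(x_k-x_{k-1})\big]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis of ANM in \cite{Mor} assumes this range condition at every iteration. We need it only at the start. With $d_k=x_{k+1}-x_k$ and $m=L/\rho$, the update reads
\begin{equation}\label{eq:step}
mG\big(d_k-(1-\gamma)d_{k-1}\big)+L\bH(x_k)d_k+\nabla f(x_k)=0.
\end{equation}

\subsection{Frozen Penalty Newton Method (FPNM)}
For strong penalties it is better to keep one matrix $\bK(z_0)$ for a whole epoch, as is done with the Hessian in \cite{ball}. Within an epoch we use the accumulative regularization of Lan, Ouyang and Zhang \cite{LOZ}, which refines a scheme of Allen-Zhu \cite{AZ}. Set
\[
\sigma=\frac1{14(2/\mu+1/\xi)},\qquad\sigma_i=4^{i-1}\sigma,\qquad q=\min\{i:\sigma_i\ge\kappa\}.
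\]

\begin{algorithm}[ht]
\caption{One epoch of $\textbf{FPNM}(G,\rho)$, started at $z_0$}
\begin{algorithmic}
\STATE Set $P=\bK(z_0)^{-1}$ and $f_0=f$.
\FOR{$i=1,\dots,q$}
\STATE $f_i=f_{i-1}+\frac{\sigma_i}2\|\cdot-z_{i-1}\|_P^2$
\STATE Obtain $z_i$ from $z_{i-1}$ by $\lceil60\sqrt{\kappa/\sigma_i}\rceil$ steps of Lemma \ref{lem:agd} on $f_i$, with $\ell=7\kappa$.
\ENDFOR
\STATE Start the next epoch at $z_q$.
\end{algorithmic}
\end{algorithm}

The matrix $P$ is never formed, because $P^{-1}\nabla f_i(x)=\bK(z_0)\nabla f(x)+\sum_{j\le i}\sigma_j(x-z_{j-1})$. A step of either algorithm takes two oracle calls.

\subsection{Special Cases}
\paragraph{PNM and ANM} RANM is ANM for $\gamma=0$ and PNM for $\gamma=1$. With $\gamma=1$ and $G=I$ it is a damped Levenberg method.

\paragraph{Heavy ball with Hessian damping} Equation \eqref{eq:step} discretizes
\[
mG\ddot x+(\gamma mG+L\bH(x))\dot x+\nabla f(x)=0,
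\]
the system of \cite{AABR,CAFO}. In this picture ANM has no viscous friction, and $\gamma$ supplies it.

\section{Main Results}
We measure the progress of RANM by the Lyapunov function of \cite{Mor}, and its speed by $\cT_\gamma$:
\[
\cV_k=f(x_k)-f^*+\frac L{2\rho}\|x_k-x_{k-1}\|_G^2,\qquad\cT_\gamma=\kappa+\frac1{\gamma+\xi}+\frac{\gamma L}\xi.
\]
We begin with three lemmas, which are needed only for Theorem \ref{thm:lower}. The first adapts the resisting oracle technique \cite{NY,ASS,CDHS}. The new issue is that a linear solve could reveal all hidden directions at once. We choose Hessians for which each call reveals at most two.

Call $Y$ a \emph{$(k,\bar w,b)$--matrix} if $Y=C+W+b\Delta$, where $b\ge0$ and
\begin{itemize}
\item $C\succeq0$ is supported on the leading $k\times k$ block;
\item $W$ is diagonal and $0\preceq W\preceq\bar wI$;
\item $\Delta$ is symmetric tridiagonal and $0\preceq\Delta\preceq4I$.
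\end{itemize}

\begin{lemma}\label{lem:reduce}
Assume \eqref{eq:norm}, and let $\phi:\R^p\to\R$ satisfy \eqref{eq:sandwich}. Suppose that for every $1\le k\le p$ and $x\in E_{k-1}$ we have $\nabla\phi(x)\in E_k$, and there is a $(k,\kappa^2/64,b)$--matrix $Y$ with $b\le\cM/64$ and
\begin{equation}\label{eq:Y}
2D_\phi(x;v)\le\|v\|_Y^2\le\frac\kappa8D_\phi(x;v)\qquad\text{for all }v.
\end{equation}
If $2T<p$ and $\min_{E_{2T}}\phi-\phi^*>\epsilon(\phi(0)-\phi^*)$, then $\cC(\epsilon)>T$.
\end{lemma}

\begin{proof}
\emph{Step 1: the Hessians.} Let $a=\kappa/8\ge2$. For $x\in E_{p-1}$, take the least $k$ with $x\in E_{k-1}$ and fix one matrix $Y=C+W+b\Delta$ as above. Define
\[
P=\frac1\rho I+\frac2L(C+W+aI),\qquad Z=\min\Big\{\frac{2b}L,\frac1{8\rho}\Big\}\Delta,\qquad\widehat K=P^{-1}-P^{-1}ZP^{-1}.
\]
For $j\ge k$, the matrix $P^{-1}$ preserves $E_j$, and hence
\begin{equation}\label{eq:band}
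\widehat KE_j\subset E_{j+1}.
\end{equation}
Since $0\preceq Z\preceq P/2$, and $1+t\le(1-t)^{-1}\le1+2t$ on $[0,\frac12]$, we have $P+Z\preceq\widehat K^{-1}\preceq P+2Z$. Moreover,
\[
b\le\frac{\cM}{64}\le\frac{\cM-L}{32}=\frac L{16\rho}+\frac a4,
\]
so $b\Delta\preceq\frac L2Z+aI$. The matrix $\widehat B=\widehat K^{-1}-\frac1\rho I$ therefore satisfies
\begin{equation}\label{eq:Bhat}
Y\preceq\frac L2\widehat B\preceq2Y+aI,\qquad\widehat B\succeq\frac{2a}LI\succeq I.
\end{equation}

\emph{Step 2: the embedding.} Split $\R^n$ into $p$ orthogonal blocks $V_1,\dots,V_p$, each of dimension $2T+2$. For unit vectors $u_i\in V_i$, put $U=[u_1,\dots,u_p]$ and
\[
\Phi(y)=\phi(U^\top y)+\frac a2\big(\|y\|^2-\|U^\top y\|^2\big).
\]
Then $\Phi$ satisfies \eqref{eq:sandwich} with $A'=UAU^\top+a(I-UU^\top)$. For $x=U^\top y\in E_{p-1}$, let $B(y)$ act as $U\widehat BU^\top$ on the range of $U$, and as the scalar $b_i=\frac2L(W_{ii}+a)$ on $V_i\cap u_i^\perp$. Then $B(y)\succeq I$ and
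\[
2D_\Phi(y;v)\le\frac L2\|v\|_{B(y)}^2\le\frac\kappa4\,2D_\Phi(y;v),
\]
which is \eqref{eq:cert}. On the range of $U$, this follows from \eqref{eq:Y}, \eqref{eq:Bhat} and $A\succeq I$. On its complement, it follows from $a\le W_{ii}+a\le2a^2=\frac\kappa4a$. If $v^{(i)}$ denotes the component of $v$ in $V_i$, then
\begin{equation}\label{eq:resolvent}
\Big(\frac1\rho I+B(y)\Big)^{-1}v=U\widehat KU^\top v+\sum_i\frac{v^{(i)}-\ip{u_i}{v}u_i}{1/\rho+b_i}.
\end{equation}

\emph{Step 3: the adversary.} When a method submits its $t$th pair $(y_t,v_t)$, choose $u_{2t-1}$ and $u_{2t}$ orthogonal to all vectors submitted so far. All later $u_i$ will be orthogonal to them too, so $U^\top y_t$ and $U^\top v_t$ are known and lie in $E_{2t-2}$. Answer with $\Phi(y_t)$, $\nabla\Phi(y_t)$ and \eqref{eq:resolvent}. By the hypothesis on $\nabla\phi$ and by \eqref{eq:band}, these answers involve only $u_1,\dots,u_{2t}$. When the method outputs $\hat x$, choose the remaining $u_i$ orthogonal to $\hat x$ as well. The blocks are large enough for this. Then $\Phi(\hat x)\ge\min_{E_{2T}}\phi$.

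Apply Lemma \ref{lem:surgery} to $\Phi$ at the distinct query points, with the matrices $B(y_t)$. Include also $0$, $\hat x$ and the minimizer of $\Phi$, using the matrix $A'$ at those that were not queried. The resulting $f\in\cF$ gives the same answers, so the method outputs $\hat x$ on $f$. Finally, $f(0)=\phi(0)$, $f^*=\phi^*$ and $f(\hat x)=\Phi(\hat x)$.
\end{proof}

Our hard function is built from a smoothing of $\|\cdot\|_\infty^2$. Smoothed maxima are a standard source of lower bounds \cite{GN}. The one below smooths a tie between two coordinates more strongly when their indices are far apart. For $\omega\in\R^N$ and any integer $i$, put
\[
T_i(\omega)=\sum_{l\ge i}\omega_l,\qquad[\omega]^2=NT_1(\omega)^2+\sum_{i=2}^NT_i(\omega)^2=\sum_{i=2-N}^NT_i(\omega)^2,
\]
where $l$ ranges over $1,\dots,N$. For $\nu=(\nu^+,\nu^-)\in\R^{2N}$, put $S=T_1(\nu^+)+T_1(\nu^-)$ and
\[
R(\nu)=2NS^2+\sum_\pm\Big(\frac12[\nu^\pm]^2+S\sum_{i=2}^NT_i(\nu^\pm)\Big).
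\]
For $e,v\in\R^N$, define
\[
\psi(e)=\max_{\nu\ge0}\big\{\ip{\nu^+-\nu^-}{e}-R(\nu)\big\},\qquad\cE_k(v)=\frac{v_1^2}N+\sum_{i=2}^k(v_i-v_{i-1})^2.
\]

\begin{lemma}\label{lem:psi}
The function $\psi$ is convex and differentiable, and
\begin{equation}\label{eq:psi0}
\frac{\|e\|_\infty^2}{16N}\le\psi(e)\le\frac{\|e\|_\infty^2}{8N},\qquad D_\psi(e;v)\le2\cE_N(v).
\end{equation}
Let $r\ge1$ and $\Lambda\ge\log_2(2N)$, and let $e\ne0$ satisfy $e_k=\dots=e_N$. Then $\nabla\psi(e)\in E_k$. Moreover, there are a probability vector $\pi$ and a diagonal matrix $0\preceq W\preceq2I$ such that, with $\|v\|_\pi^2=\sum_i\pi_iv_i^2$, for all $v$,
\begin{align}
D_\psi(e;v)&\ge\|v\|_\pi^2/(64N),\label{eq:psi1}\\
D_\psi(e;v)&\le4\cE_k(v)+128\big(\|v\|_W^2+\tfrac\Lambda r\|v\|_{\Delta_N}^2\big),\label{eq:psi2}\\
\|v\|_W^2&\le\Lambda\big(4\|v\|_\pi^2+12r\|v\|_{\Delta_N}^2\big).\label{eq:psi3}
\end{align}
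\end{lemma}

\begin{proof}
\emph{Step 1: duality.} The inequalities $ST_i\ge-S^2-T_i^2/4$ and $|T_i(\nu^\pm)|\le\|\nu^\pm\|_1$ give
\begin{equation}\label{eq:R}
\frac14\sum_\pm[\nu^\pm]^2\le R(\nu)\le4N\|\nu\|_1^2.
\end{equation}
Also $R(\nu)\ge2N\|\nu\|_1^2$ for $\nu\ge0$. This gives the bounds on $\psi(e)$. Since $R$ is positive definite, the maximizer $\nu$ is unique, and $\psi$ is differentiable with $\nabla\psi(e)=\nu^+-\nu^-$. From now on, $\nu$ is this maximizer and $S$ is its total mass.

The slacks $s_i^\pm=\partial R/\partial\nu_i^\pm\mp e_i$ satisfy $s\ge0$ and $s_i^\pm\nu_i^\pm=0$. Expanding the quadratic $R$ at $\nu$ gives
\begin{equation}\label{eq:dual}
D_\psi(e;v)=\max_{\omega\ge-\nu}\big\{\ip{\omega^+-\omega^-}{v}-\ip{s}{\omega}-R(\omega)\big\},
\end{equation}
and every term of $\ip{s}{\omega}$ is nonnegative. Summation by parts gives $|\ip{\omega^\pm}{v}|\le[\omega^\pm]\cE_N(v)^{1/2}$. With \eqref{eq:R}, this proves the last part of \eqref{eq:psi0}.

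Now let $e\ne0$, so that $S>0$. We have
\[
\frac{\partial R}{\partial\nu_i^\pm}=4NS+NT_1(\nu^\pm)+\sum_{l=2}^i\big(S+T_l(\nu^\pm)\big)+\sum_{l=2}^NT_l(\nu^++\nu^-)\le8NS.
\]
Therefore $s_i^\pm\le s_i^++s_i^-\le16NS$. Since $e_k=\dots=e_N$, the same formula gives $s_{k+j}^\pm\ge jS$ for $j\ge1$. Thus $\nu^\pm\in E_k$ and $\nabla\psi(e)\in E_k$. Set $\pi=(\nu^++\nu^-)/S$.

\emph{Step 2: the lower bound.} If $\|v\|_\infty\le32NS$, take $\omega_i^\pm=\pm\nu_i^\pm v_i/(32NS)$ in \eqref{eq:dual}. Then $\ip{s}{\omega}=0$ and $\|\omega\|_1\le\|v\|_\pi/(32N)$, so $D_\psi(e;v)\ge(\frac1{32}-\frac1{256})\|v\|_\pi^2/N$. Otherwise, let $\omega$ have a single entry $t\ge0$, placed at an index maximizing $|v_i|$ and in the copy with the sign of $v_i$. Then $D_\psi(e;v)\ge t\|v\|_\infty/2-4Nt^2$, whose maximum over $t$ is $\|v\|_\infty^2/(64N)$. This proves \eqref{eq:psi1}.

\emph{Step 3: a dyadic upper bound.} Let $\Pi(J)=\sum_{i>k-J}\pi_i$. Below, $h$ ranges over the numbers $1,2,4,\dots$ not exceeding $N-k$. There are at most $\Lambda$ of them. Define
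\[
J_h=\min\{J\in\mathbb N:J\,\Pi(J)\ge h\},\qquad M_h=\max\{|v_i|:k\le i<k+2h,\ i\le N\},
\]
and $X=\sum_hM_h^2/J_h$. Then $h\le J_h\le N$. Minimality of $J_h$, together with $\Pi(0)=0$, gives $\Pi(J_h-1)\le2h/J_h$.

Fix a feasible point of \eqref{eq:dual}, and write $\omega$ for either of its two halves. The numbers $\tau_j=T_{k+j}(\omega)$, $j\ge1$, are nonnegative and nonincreasing. By \eqref{eq:R} and $s_{k+j}^\pm\ge jS$, the amount subtracted in \eqref{eq:dual} is at least the sum, over the two halves, of
\[
\cB=\frac14[\omega]^2+S\sum_{j\ge1}\tau_j.
\]
Let $m_h=\tau_h-\tau_{2h}$. We claim that
\begin{equation}\label{eq:budget}
\sum_hJ_hm_h^2\le16\cB.
\end{equation}
Call $h$ light if $\tau_h\le4Sh/J_h$, and heavy otherwise. The light terms sum to at most $4S\sum_hh\tau_h\le8S\sum_j\tau_j$. For heavy $h$, consider the window of the $J_h$ integers $i$ with $k+2-J_h\le i\le k+1$. Since $\omega_l\ge-S\pi_l$, every such $i$ satisfies
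\[
T_i(\omega)\ge\tau_1-S\,\Pi(J_h-1)\ge\tau_h/2.
\]
Fix $i$, and let $h(i)$ be the least heavy $h$ whose window contains $i$, if there is one. The sum of $m_h^2$ over all heavy $h$ whose window contains $i$ is at most $\tau_{h(i)}^2\le4T_i(\omega)^2$. Summing over $i$, the heavy terms contribute at most $4[\omega]^2$. This proves \eqref{eq:budget}.

Summation by parts gives
\[
\ip{\omega}{v}=T_1(\omega)v_1+\sum_{i=2}^kT_i(\omega)(v_i-v_{i-1})+\sum_{j\ge1}\omega_{k+j}(v_{k+j}-v_k).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:budget},
\[
|\ip{\omega}{v}|\le[\omega]\cE_k(v)^{1/2}+2\sum_hm_hM_h\le2\sqrt{\cB}\,\big(\cE_k(v)^{1/2}+4\sqrt X\big).
\]
Hence $|\ip{\omega}{v}|-\cB\le2\cE_k(v)+32X$. Adding the two halves, we obtain
\begin{equation}\label{eq:X}
D_\psi(e;v)\le4\cE_k(v)+64X.
\end{equation}

\emph{Step 4: the matrix $W$.} Let $\ell_h=\lceil J_h/r\rceil\le J_h$. Choose an interval $I_h\subset\{1,\dots,N\}$ that contains the indices defining $M_h$ and satisfies $\ell_h\le|I_h|\le\max\{2h,\ell_h\}$. Put
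\[
Q_h(v)=\frac1{\ell_hJ_h}\sum_{i\in I_h}v_i^2,\qquad\|v\|_W^2=\sum_hQ_h(v).
\]
Then $W\preceq\sum_hh^{-1}I\preceq2I$. For $i\in I_h$, average \eqref{eq:sob} over $l$ in a subinterval of $I_h$ that has $\ell_h$ points and contains $i$. This gives $M_h^2/J_h\le2Q_h(v)+\frac2r\|v\|_{\Delta_N}^2$, so \eqref{eq:X} implies \eqref{eq:psi2}.

Next, average \eqref{eq:sob} over $k-J_h<l\le k$ with the weights $\pi_l/\Pi(J_h)$. For $i\in I_h$ we have $|i-l|\le3J_h$, so
\[
v_i^2\le\frac{2\|v\|_\pi^2}{\Pi(J_h)}+6J_h\|v\|_{\Delta_N}^2.
\]
The total weight $|I_h|/(\ell_hJ_h)$ of $Q_h$ is at most $2h/J_h\le2\Pi(J_h)$. It is also at most $2r/J_h$, because $h\le r\ell_h$. Thus $Q_h(v)\le4\|v\|_\pi^2+12r\|v\|_{\Delta_N}^2$, and \eqref{eq:psi3} follows.
\end{proof}

Linking several copies of $\psi$ gives a function that stays hard at every accuracy.

\begin{lemma}\label{lem:chain}
There is an absolute constant $c_1$ with the following property. Let $N,\bar s\ge1$ be integers, $p=\bar sN$, $r\ge1$ and $\Lambda\ge\log_2(2N)$. Then there are a differentiable $\phi:\R^p\to\R$ and a matrix $A\succeq I$ such that:
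\begin{enumerate}
\item[(i)] $\|v\|_A^2\le2D_\phi(x;v)\le c_1r\|v\|_A^2$ for all $x,v$.
\item[(ii)] For $1\le k\le p$ and $x\in E_{k-1}$, we have $\nabla\phi(x)\in E_k$, and there is a $(k,c_1N^2,b)$--matrix $Y$ with $b\le c_1\Lambda N^2/r$ and
\[
2D_\phi(x;v)\le\|v\|_Y^2\le c_1\Lambda(N+r^2)D_\phi(x;v)\qquad\text{for all }v.
\]
\item[(iii)] $\min_{E_{p-1}}\phi-\phi^*\ge\frac18\,16^{-\bar s}(\phi(0)-\phi^*)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=(x^1,\dots,x^{\bar s})$ with $x^s\in\R^N$, and let $\Delta$ be block diagonal with blocks $\Delta_N$. Set $\alpha_1=1$ and $\alpha_s=x_N^{s-1}/2$ for $s\ge2$. Define
\begin{align*}
\|x\|_A^2&=\|x\|^2+\frac{N^2}r\|x\|_\Delta^2+N\sum_s(x_N^s)^2,\\
\phi(x)&=\frac12\|x\|_A^2+128N^2\sum_s\psi(e^s),\qquad e^s=x^s-\alpha_s\one.
\end{align*}
An increment $v$ changes $e^s$ by $w^s=v^s-\frac12v_N^{s-1}\one$, where $v^0=0$. Thus
\begin{equation}\label{eq:Dphi}
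2D_\phi(x;v)=\|v\|_A^2+256N^2\sum_sD_\psi(e^s;w^s).
\end{equation}

(i) Averaging \eqref{eq:sob} over a block gives $N\sum_s\|v^s\|_\infty^2\le2\|v\|^2+2N^2\|v\|_\Delta^2\le2r\|v\|_A^2$. Hence
\begin{equation}\label{eq:Esum}
N^2\sum_s\cE_N(w^s)=N\sum_s(w_1^s)^2+N^2\|v\|_\Delta^2\lesssim r\|v\|_A^2.
\end{equation}
Now (i) follows from \eqref{eq:psi0} and \eqref{eq:Dphi}.

(ii) Write $k=(s-1)N+k'$ with $1\le k'\le N$. Then $e_{k'}^s=\dots=e_N^s$, and $e^t=0$ for $t>s$. Since $\nabla\psi(0)=0$ and $A$ is tridiagonal, Lemma \ref{lem:psi} gives $\nabla\phi(x)\in E_k$. Let $\pi,W$ be given by that lemma for $e^s$ and $k'$, or let $\pi=0$, $W=0$ if $e^s=0$. Define
\begin{align*}
\|v\|_{Y_0}^2={}&\Big[N^2\sum_{t<s}\cE_N(w^t)+N^2\cE_{k'}(w^s)+\Lambda N^2(v_N^{s-1})^2\Big]\\
&+\Big[N^2\|v^s\|_W^2+N\|v\|^2\Big]+\frac{\Lambda N^2}r\|v\|_\Delta^2.
\end{align*}
The first bracket involves only the first $k$ coordinates, and the second is diagonal. So $Y_0$ is a $(k,3N^2,\Lambda N^2/r)$--matrix. By \eqref{eq:psi3} we have $\|\one\|_W^2\le4\Lambda$, and hence
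\begin{equation}\label{eq:shift}
\|w^s-v^s\|_W^2\le\Lambda(v_N^{s-1})^2.
\end{equation}
We now bound the terms of \eqref{eq:Dphi}. Clearly $\|v\|_A^2\le2\|v\|_{Y_0}^2$. For the blocks $t<s$, use the last part of \eqref{eq:psi0}. For block $s$ with $e^s\ne0$, use \eqref{eq:psi2} and \eqref{eq:shift}. In every remaining block $e^t=0$, so $N^2D_\psi(0;w^t)\le N\|w^t\|_\infty^2/8$, and these terms sum to $\lesssim N\|v\|^2$. Altogether, $2D_\phi(x;v)\lesssim\|v\|_{Y_0}^2$.

Conversely, \eqref{eq:Esum}, \eqref{eq:shift}, \eqref{eq:psi3} and the definition of $A$ give
\begin{align*}
\|v\|_{Y_0}^2&\lesssim(r+\Lambda N)\|v\|_A^2+\Lambda N^2\big(\|w^s\|_\pi^2+r\|v\|_\Delta^2\big)\\
&\lesssim\Lambda(N+r^2)\big(\|v\|_A^2+N\|w^s\|_\pi^2\big).
\end{align*}
The last factor is at most $2D_\phi(x;v)$, by \eqref{eq:psi1} and \eqref{eq:Dphi}. So an absolute multiple of $Y_0$ serves as $Y$.

(iii) Let $x$ be the minimizer of $\phi$. Keep its first $s-1$ blocks, and replace block $t$ by $2^{s-t}\alpha_s\one$ for every $t\ge s$. At this competitor, the terms of $\phi$ with block index at least $s$ sum to at most $\frac43N\alpha_s^2$. By optimality and \eqref{eq:psi0},
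\[
8N\|x^s-\alpha_s\one\|_\infty^2\le\tfrac43N\alpha_s^2.
\]
By induction, $x_N^s\ge\alpha_s/2$ and $\alpha_s\ge4^{1-s}$. So the last coordinate of the minimizer is at least $2\cdot4^{-\bar s}$. By (i) and the definition of $A$, every point of $E_{p-1}$ has optimality gap at least $2N16^{-\bar s}$. Finally, $\phi(0)-\phi^*\le\phi(0)\le16N$.
\end{proof}

We now turn to the convergence rates.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{a:1} and \ref{a:2} hold, and let $\gamma\in[0,1]$. The iterates $x_k$, $k\ge1$, of RANM stay in $\cQ$ and satisfy
\begin{equation}\label{eq:main}
\cV_{k+1}\le2\Big(1-\frac1{8\cT_\gamma}\Big)^k\cV_1.
\end{equation}
For ANM, PNM and $\gamma=\sqrt{\xi/L}$, respectively,
\[
\cT_0=\frac L\mu+\frac1\xi,\qquad\cT_1\le\frac L\mu+\frac L\xi+1,\qquad\cT_\gamma\le\frac L\mu+2\sqrt{\frac L\xi}.
\]
\end{theorem}

\begin{proof}
Write $\beta=1-\gamma$, $F_k=f(x_k)-f^*$, $g_k=\nabla f(x_k)$ and $H_k=\bH(x_k)$. Let
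\[
\cD_k=\frac L2\|d_k\|_{H_k}^2+\frac{m\gamma}2\|d_k\|_G^2.
\]

\emph{Step 1: dissipation.} Suppose $x_k\in\cQ$ and $\cV_k\le\cV_1$. Pair \eqref{eq:step} with $d_k$, and use $2\beta\ip{Gd_{k-1}}{d_k}\le\|d_{k-1}\|_G^2+\beta\|d_k\|_G^2$. This gives
\[
F_k+\ip{g_k}{d_k}+\frac L2\|d_k\|_{H_k}^2+\frac m2\|d_k\|_G^2\le\cV_k-\cD_k.
\]
If $d_k\ne0$, Lemma \ref{lem:level}(i) shows that $x_{k+1}\in\cQ$. If $d_k=0$, this is trivial. By \eqref{eq:rel} and induction, for all $k\ge1$,
\begin{equation}\label{eq:diss}
\cV_{k+1}\le\cV_k-\cD_k.
\end{equation}

By Lemma \ref{lem:level}(ii) and the initial condition, $d_0$ is $G$--orthogonal to $\cZ$. Pairing \eqref{eq:step} with vectors of $\cZ$ shows that every $d_k$ is too. Choose a minimizer $x^*$ such that all $e_k=x_k-x^*$ are $G$--orthogonal to $\cZ$. Assumption \ref{a:2}, Taylor's formula and $\rho\lambda\ge\xi$ give
\begin{equation}\label{eq:growth}
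F_k\ge\frac\lambda2\|e_k\|_G^2,\qquad\cD_k\ge(\gamma+\xi)\frac m2\|d_k\|_G^2.
\end{equation}

\emph{Step 2: the function gap.} By relative convexity and \eqref{eq:step},
\begin{align*}
F_k&\le\ip{g_k}{e_k}-\frac\mu2\|e_k\|_{H_k}^2\\
&=-L\ip{H_kd_k}{e_k}-\frac\mu2\|e_k\|_{H_k}^2-m\ip{Ge_k}{d_k-\beta d_{k-1}}\\
&\le\kappa\cD_k-m\ip{Ge_k}{d_k-\beta d_{k-1}}.
\end{align*}
We handle the last term with the cross term customary for inertial systems,
\[
C_k=m\beta\ip{Ge_k}{d_{k-1}}+\frac{m\gamma}2\|e_k\|_G^2.
\]
Since $e_{k+1}=e_k+d_k$, we have $C_{k+1}-C_k=m\ip{Ge_k}{d_k-\beta d_{k-1}}+m(1-\frac\gamma2)\|d_k\|_G^2$. With \eqref{eq:growth}, this gives
\begin{equation}\label{eq:tele}
F_k+\frac m2\|d_k\|_G^2\le\Big(\kappa+\frac3{\gamma+\xi}\Big)\cD_k+C_k-C_{k+1}.
\end{equation}
Also, \eqref{eq:growth} and $m/\lambda\le L/\xi$ give $|C_k|\le(\sqrt{L/\xi}+\gamma L/\xi)\cV_k$.

\emph{Step 3: summation.} By \eqref{eq:diss}, $\sum_{k\ge j}\cD_k\le\cV_j$ and the $C_k$ are bounded. So \eqref{eq:tele} shows that $\sum_k\cV_k<\infty$, and hence $C_k\to0$. Summing \eqref{eq:tele} over $k\ge j$, we get
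\[
\Sigma_j:=\sum_{k\ge j}\cV_k\le\Big(1+\kappa+\frac3{\gamma+\xi}+\sqrt{\frac L\xi}+\frac{\gamma L}\xi\Big)\cV_j\le4\cT_\gamma\cV_j.
\]
The last step uses $2\sqrt{L/\xi}\le\frac1{\gamma+\xi}+\frac{\gamma L}\xi+L$ and $1\le L\le\kappa$. Put $\Psi_j=\Sigma_j+4\cT_\gamma\cV_j$. Then $4\cT_\gamma\cV_j\le\Psi_j\le8\cT_\gamma\cV_j$, and
\[
\Psi_{j+1}\le\Psi_j-\cV_j\le\Big(1-\frac1{8\cT_\gamma}\Big)\Psi_j.
\]
Iterating this inequality gives \eqref{eq:main}.
\end{proof}

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:norm}. For every $\gamma\in[0,1]$ and $k\ge1$, there are a function $f\in\cF$ on $\R$ and initial points for which RANM satisfies $\cV_1>0$ and
\[
\cV_{k+1}\ge\max\{0,\,1-12/\cT_\gamma\}^{2k}\,\cV_1.
\]
\end{theorem}

\begin{proof}
Suppose that $f^*=0$, and that $f(x)=\frac a2x^2$, $f'(x)=ax$ and $f''(x)=h$ at the iterates. Then RANM is a linear recurrence. With $\zeta=\rho h/(1+\rho h)$, its characteristic roots satisfy
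\begin{gather*}
z_1z_2=(1-\gamma)(1-\zeta),\qquad(1-z_1)(1-z_2)=\frac{a\zeta}{Lh},\\
(1-z_1)+(1-z_2)\ge\max\{\gamma,\zeta\}.
\end{gather*}
By the first relation, the spectral radius is at least $1-\gamma-\zeta$. By the other two, one root lies within $2a\zeta/(Lh\max\{\gamma,\zeta\})$ of $1$. Moreover, $\cV_j$ is a squared Euclidean norm of the state $(x_j,x_{j-1})$. So for some initial state, $\cV_{k+1}/\cV_1$ is at least the $2k$th power of the spectral radius.

The quadratic with $a=h=\lambda$ belongs to $\cF$. It gives spectral radius at least $1-\gamma-\xi$, and at least $1-2\xi/(\gamma L)$ if $\gamma>0$. The choice $a=1$, $h=1/(2\mu)$ gives spectral radius at least $1-4/\kappa$. To realize it, apply Lemma \ref{lem:surgery} to $\phi(x)=x^2/2$, with $B_i=1/(2\mu)$ at $0$ and at the points $x_1,\dots,x_{k+1}$ of the linear recurrence. One of the three terms of $\cT_\gamma$ is at least $\cT_\gamma/3$, so one of these two examples proves the claim.
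\end{proof}

The last two theorems concern the class of all methods. Define
\[
\cN=\min\Big\{\kappa+\sqrt{L/\xi},\ \sqrt{\cM/\mu}\Big\}.
\]
Comparing the terms shows that $\cN$ equals \eqref{eq:regimes} up to an absolute factor.

\begin{theorem}\label{thm:upper}
For $0<\epsilon\le1/2$, we have $\cC(\epsilon)\lesssim(\kappa+\sqrt{L/\xi})\log(1/\epsilon)$ and $\cC(\epsilon)\lesssim\cN\log(\kappa/\epsilon)$.
\end{theorem}

\begin{proof}
The first bound is Theorem \ref{thm:rate} with $x_0=x_1=0$. It remains to show that FPNM needs $\lesssim\sqrt{\cM/\mu}\,\log(\kappa/\epsilon)$ calls on $f\in\cF$.

Apply the lower bound of \eqref{eq:rel} at $y$ and the upper bound at $z$ to the value $f(y+tv)$. Letting $t\to\infty$ gives $\bH(y)\preceq\kappa\bH(z)$. So in any epoch $\nabla^2f\preceq\kappa P$. Since $\kappa\le\sigma_q<4\kappa$,
\[
\sigma_iP\preceq\nabla^2f_i\preceq(\kappa+\tfrac43\sigma_q)P\preceq\min\{7\kappa,3\sigma_q\}P.
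\]
We follow the argument of \cite{LOZ}. Let $x_i^*$ minimize $f_i$, so that $x_0^*=x^*$, and let $R=\|z_0-x^*\|_P$. The inequalities $f_i(x_i^*)\le f_i(x_{i-1}^*)$ and $f_{i-1}(x_{i-1}^*)\le f_{i-1}(x_i^*)$ imply $\|z_{i-1}-x_i^*\|_P\le\|z_{i-1}-x_{i-1}^*\|_P$. Lemma \ref{lem:agd} and strong convexity give $\|z_i-x_i^*\|_P\le\frac18\|z_{i-1}-x_i^*\|_P$. Hence
\[
\|z_i-x_i^*\|_P\le8^{-i}R,\qquad\|z_i-z_{i-1}\|_P\le9\cdot8^{-i}R,\qquad\|z_q-z_{i-1}\|_P\le\tfrac97\,8^{1-i}R.
\]
In particular, $\|z_q-x^*\|_P\le\frac{16}7R$. From $\nabla f(z_q)=\nabla f_q(z_q)-\sum_i\sigma_iP(z_q-z_{i-1})$ we get
\[
\|\nabla f(z_q)\|_{P^{-1}}\le3\sigma_q8^{-q}R+\tfrac{18}7\sigma R\le3\sigma R.
\]

Across epochs we use the potential $\cP(z)=\ip{\nabla f(z)}{z-x^*}\ge f(z)-f^*$. The last two estimates give $\cP(z_q)\le7\sigma R^2$. The assumptions give $\cP(z)\ge\frac\mu2\|z-x^*\|_{\bH(z)}^2$ and $\cP(z)\ge\lambda\|z-x^*\|_G^2$. Thus $R^2\le(2/\mu+1/\xi)\cP(z_0)$, and each epoch halves $\cP$. An epoch costs $\lesssim\sqrt{\kappa/\sigma}\lesssim\sqrt{\cM/\mu}$ calls.

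Finally, \eqref{eq:rel} with $v=-t(z-x^*)$ gives $0\le f(z)-f^*-t\cP(z)+\kappa t^2\cP(z)$. Taking $t=1/(2\kappa)$ yields $\cP(0)\le4\kappa(f(0)-f^*)$. So $\lceil\log_2(4\kappa/\epsilon)\rceil$ epochs suffice.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $L\ge4$, $\mu\le1/4$, $\xi\in(0,1)$ and $0<\epsilon\le2^{-8}$. Then
\begin{equation}\label{eq:lower}
\cC(\epsilon)\gtrsim\Big(\sqrt{\cM}+\frac{\min\{\kappa,\sqrt{r_0\cM}\}}{\log\kappa}\Big)\log\frac1\epsilon.
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] If $\xi\le\mu^2/L$, then $\cC(\epsilon)=\Theta(\sqrt{L/\xi}\,\log(1/\epsilon))$, and RANM attains this order.
\item[(ii)] If $L\ge1/\mu$, then for every $\xi$,
\[
\frac{\cN}{\log\kappa}\log\frac1\epsilon\ \lesssim\ \cC(\epsilon)\ \lesssim\ \cN\log\frac\kappa\epsilon.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The first term.} We apply Lemma \ref{lem:reduce} to a version of Nesterov's tridiagonal quadratic \cite{Nes}. Let $b=\cM/64$ and $A=I+b\Delta_p$, and let $\theta\in(0,1)$ solve $b(1-\theta)^2=\theta$. Put
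\[
x_i^*=\theta^i+\theta^{2p+1-i},\qquad\phi(x)=\tfrac12\|x-x^*\|_A^2.
\]
Direct substitution gives $Ax^*\in E_1$. Since $\kappa\ge16$, the structural hypotheses of Lemma \ref{lem:reduce} hold with $Y=A$. From $A\one=\one$ we get $2\phi(0)=x_1^*\sum_ix_i^*\le2\theta^2/(1-\theta)$. For $p$ large enough and $x\in E_{2T}$,
\[
2\phi(x)\ge\sum_{i=2T+1}^p\theta^{2i}\ge\frac{\theta^{4T+2}}{2(1-\theta)}.
\]
Since $\log(1/\theta)\le(1-\theta)/\sqrt\theta=1/\sqrt b$, we obtain $\phi(x)/\phi(0)\ge\frac14\exp(-4T/\sqrt b)$. Hence
\begin{equation}\label{eq:quad}
\cC(\epsilon)\ge\frac{\sqrt{\cM}}{32}\log\frac1{4\epsilon}.
\end{equation}

\emph{The second term.} Let $c\in(0,1)$ be a small absolute constant, and set
\[
\Lambda=\log_2\kappa,\qquad X=\frac{\min\{\kappa,\sqrt{r_0\cM}\}}\Lambda,\qquad r=\frac{c\,r_0}\Lambda,\qquad N=\lfloor cX\rfloor.
\]
If $r<1$, then $X\le\sqrt{\cM/c}$. If $N=0$, then $X<1/c$. In both cases \eqref{eq:quad} already implies \eqref{eq:lower}.

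Otherwise, since $2N\le\kappa$, Lemma \ref{lem:chain} applies with $\bar s=\lfloor\frac18\log_2(1/\epsilon)\rfloor\ge1$. Using $r_0^2\le\kappa$, we have
\[
r\le c\,r_0,\qquad N^2\le c^2\kappa^2,\qquad\frac{\Lambda N^2}r\le c\,\cM,\qquad\Lambda(N+r^2)\le2c\kappa.
\]
For $c$ small in terms of $c_1$, parts (i) and (ii) of Lemma \ref{lem:chain} therefore give the structural hypotheses of Lemma \ref{lem:reduce}. Since $\frac18\,16^{-\bar s}>2^{-8\bar s}\ge\epsilon$, part (iii) gives its last hypothesis whenever $2T<\bar sN$. Thus $\cC(\epsilon)\ge\bar sN/2\gtrsim X\log(1/\epsilon)$, which proves \eqref{eq:lower}.

\emph{The consequences.} If $\xi\le\mu^2/L$, then $\kappa\le\sqrt{L/\xi}\le\sqrt{\cM}$. So (i) follows from \eqref{eq:quad} and Theorem \ref{thm:rate}. If $L\ge1/\mu$, then $r_0=1/\mu$ and $\cN\le\sqrt{\cM}+\min\{\kappa,\sqrt{r_0\cM}\}$. So (ii) follows from \eqref{eq:lower} and Theorem \ref{thm:upper}.
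\end{proof}

\section{Conclusion}
For the penalty and augmented Newton methods, the cost of a weak penalty adds to the cost of a varying Hessian instead of multiplying it. Relaxing the multiplier reduces the former to $\sqrt{L/\xi}$. When $L\ge1/\mu\ge4$, the relaxed method is optimal up to logarithms for $\xi\le\mu/L$, and the frozen method is optimal up to logarithms for $\xi\ge\mu/L$.

Our lower bounds concern deterministic methods in large dimension with a fixed penalty. We leave open the logarithmic gap, the case of randomized methods, and the exact order of the complexity when $L<1/\mu$ and $\xi>\mu^2/L$.

\end{document}
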